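# How wide must a two-layer PINN be to solve a polyharmonic equation?

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how the order of a PDE governs the width of two-layer physics-informed neural networks (PINNs) for a model family. The family is the polyharmonic equation of even order $k$ on the unit ball of $\mathbb R^d$, with Navier-type boundary conditions and single-neuron data of frequency $d^{1-1/(4\theta)}$, where $\theta>1$ is a fixed irrational number. For fixed $k$ and large $d$, we prove that the expected PINN loss stays bounded away from zero in the worst case unless the width is at least a constant multiple of $d^{\lfloor\theta k\rfloor}$. This holds for every activation, all weights and every optimizer, although one neuron approximates the hard solution in $L^2$. The bound is attained up to a constant factor when each neuron may have its own activation. Splitting the equation by powers of the Laplacian into a system of order $q$ changes the sharp exponent to $\lfloor\theta q\rfloor$. With second-order splitting, and given the direction of the data, stochastic gradient descent on the outer layer of ReLU$^3$ networks reaches any inverse-polynomial loss in time polynomial in $d$, uniformly over $k\le d$. The unsplit PINN needs superpolynomial width whenever $k\to\infty$.

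## 1 Introduction

Physics-informed neural networks solve a PDE by minimizing the residuals of the equation and of its boundary conditions. They are often harder to train when the equation has high order or is posed in high dimension. A common remedy is variable splitting, which introduces auxiliary networks so that the loss contains only low-order derivatives.

Song, Park and Kang [22] proposed an explanation. They proved that gradient flow minimizes the empirical loss of a two-layer PINN once the width exceeds a bound containing a power of $\binom{d+k}{k}$, and that splitting lowers this bound. They concluded that the order amplifies the effect of the dimension, and that splitting counteracts it. However, a comparison of two sufficient conditions cannot show that either method needs more neurons than the other. They left open the problem of finding necessary conditions that connect order, dimension and convergence.

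In this paper, we give such a condition for the expected loss, and we show that it is sharp. We study the polyharmonic equation on the ball with Navier-type boundary conditions. The data are single neurons whose frequency is a fixed power of $d$ between $d^{3/4}$ and $d$. For fixed $k$, and allowing one activation per neuron, the least width that permits a small loss is $\Theta(d^{\lfloor\theta k\rfloor})$, where $\theta>1$ encodes the frequency. For $\theta$ close to $1$, this is $\Theta\big(\binom{d+k}{k}\big)$. After splitting by powers of the Laplacian, the order of the system replaces $k$.

The obstruction comes from the loss. Our hard solution is the harmonic extension of $\cos(\lambda x_1)$, which is close in $L^2$ to that one neuron. To keep the residuals small, a network must cancel its derivatives along $x_1$ with transverse derivatives. These have to be spread over all $d-1$ transverse directions, up to an order proportional to $k$. A certain matrix of derivatives must then have large rank, while each neuron contributes at most one to that rank.

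### 1.1 Related Work

**Convergence of PINNs** Sufficient widths for minimizing the empirical loss were obtained for second-order equations in [12] and for more general linear equations in [22, 28, 17]. The works [8, 20] relate slow training to ill-conditioning. Gan et al. [11] find that, without boundary terms, a differential operator usually does not strengthen the spectral bias of the tangent kernel. An empirical residual can be fitted with one neuron per collocation point [14], so we seek necessary widths for the expected loss.

**Approximation of PDE Solutions** Barron-space estimates give polynomial widths for several elliptic problems [5]. E and Wojtowytsch [9] showed that the harmonic extension of a ReLU neuron to the ball is not a Barron function. They also noted that such extensions depend on only two variables, a fact we use. The works [24, 27] develop this regularity theory. Depth separations [10, 7] give functions that narrow two-layer networks cannot approximate in $L^2$, whereas our hard solution is easy in $L^2$.

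The rank method we use goes back to Sylvester's catalecticant. Reznick [21] applies it to powers of $|x|^2$, Nisan and Wigderson [18] to arithmetic circuits, and [1] to polynomial networks. We develop a version that tolerates errors measured by a PINN loss.

**Variable Splitting** Taking powers of the Laplacian as unknowns is the mixed method of Ciarlet and Raviart [6]. Neural versions appear in [16, 22], and upper bounds on their error appear in [15, 4]. Mixed finite elements are a classical remedy for locking [3], which our lower bound resembles. We know of no earlier proof that an unsplit PINN requires more neurons than a split one by a factor $d^{\Omega(k)}$.

### 1.2 Main Contributions

For the family of problems defined in Section 2, we prove the following.

- A two-layer PINN of fixed order $k$ needs width $\Omega(d^{\lfloor\theta k\rfloor})$ for its expected loss to become small. This is sharp for neuron-dependent activations.
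- Under any boundary conditions, an accurate network of width $o(d^{(\theta-1/2)k})$ has a diverging PDE residual on the hard solution.
- A splitting of order $q$ has sharp width $\Theta(d^{\lfloor\theta q\rfloor})$ in the same sense, so every reduction of the order lowers the exponent.
- With inner weights chosen from the direction of the data, second-order splitting is trained in polynomial time, uniformly in $k\le d$. This gives a superpolynomial separation when $k\to\infty$.

## 2 Mathematical Setup

**Polyharmonic Problems** Let $\Omega$ be the unit ball of $\mathbb R^d$, $d\ge3$. The norms $\|\cdot\|$ and $\|\cdot\|_\partial$ are the $L^2$ norms for the uniform probability measures on $\Omega$ and $\partial\Omega$. Let $k=2\kappa$ with $2\le k\le d$, let $\alpha\in[0,1]$, and put

$$\mathcal D=-\Delta/d,\qquad \mathcal B=1+\alpha\,\partial_{\mathbf n}.$$

We consider

$$\mathcal D^{\kappa}u=f\ \text{ in }\Omega,\qquad \mathcal B\mathcal D^ju=g_j\ \text{ on }\partial\Omega\quad(0\le j<\kappa).\tag{1}$$

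The choice $\alpha=0$ gives the Navier conditions, and $\alpha=1$ gives their Robin analogue.

**Single-Neuron Data** Fix an irrational $\theta>1$ and set

$$\lambda=d^{\,1-1/(4\theta)}.$$

Irrationality only ensures that $\theta k$ is never an integer. Take a unit vector $\omega$ and functions $\gamma_0,\dots,\gamma_\kappa\in C^\infty([-1,1])$ with $|\gamma_j^{(a)}|\le\lambda^a$ for all $a\ge0$. There is exactly one $u\in C^\infty(\overline\Omega)$ with

$$\mathcal D^\kappa u=\gamma_\kappa(\omega\cdot x)\ \text{ in }\Omega,\qquad \mathcal D^ju=\gamma_j(\omega\cdot x)\ \text{ on }\partial\Omega\quad(j<\kappa).$$

Let $\mathcal U_k$ be the set of these solutions. Each $u\in\mathcal U_k$ defines data $f,g_j$ through (1). By symmetry, these data are functions of $\omega\cdot x$ for every $\alpha$. The hard solution is the element $u^\star\in\mathcal U_k$ given by

$$\Delta u^\star=0\ \text{ in }\Omega,\qquad u^\star=\cos(\lambda x_1)\ \text{ on }\partial\Omega .$$

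Appendix B shows that $\|u^\star\|^2\to1/2$ and $\|u^\star-\cos(\lambda x_1)\|\to0$ as $d\to\infty$.

**Physics-Informed Neural Networks** A *network of width $m$* is a function

$$\phi(x)=\sum_{r=1}^m\sigma_r(w_r\cdot x),\qquad w_r\in\mathbb R^d.\tag{2}$$

The profiles $\sigma_r$ are arbitrary, provided that they have as many continuous derivatives as the loss uses. They absorb the outer weights and the biases. Thus (2) includes two-layer networks with tanh, sine, sufficiently smooth ReLU$^p$, or trainable activations, with no bound on the weights. The expected PINN loss is

$$\mathcal L(\phi)=\|\mathcal D^\kappa\phi-f\|^2+\sum_{j<\kappa}\|\mathcal B\mathcal D^j\phi-g_j\|_\partial^2.\tag{3}$$

This is the objective when the collocation points are resampled at every step.

## 3 Impact of PDE Order on the Width of PINNs

A lower bound on a loss means little if its terms carry needlessly large weights. We therefore begin by checking the scaling of (3).

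**Proposition 3.1** (Special Case). *For every $\phi\in C^k(\overline\Omega)$, we have $\|\phi-u\|^2\le4k\,\mathcal L(\phi)$. Conversely, let $\alpha=1$, and let $\mathcal L^\nu$ be (3) with weights $\nu_0,\dots,\nu_\kappa$ on its terms. If $\|\phi-u\|^2\le K\mathcal L^\nu(\phi)$ for all smooth $\phi$, then $\nu_j\ge1/K$ for every $j$.*

For Robin conditions, the unit weights are therefore the smallest that control the error, up to a factor $4k$. Our main result for PINNs is the following.

**Theorem 3.2** (Special Case). *Fix $\theta$ and an even $k$, and let $n=\lfloor\theta k\rfloor$. For all large $d$ and all $\alpha\in[0,1]$:*

*(a) For $u=u^\star$, every network of width $m\le d^n/(2n)!$ satisfies*

$$\mathcal L(\phi)\ge\frac1{9k}.$$

*Moreover, for each fixed $K$, every such network with $\mathcal L(\phi)\le K$ has $\|\phi-u^\star\|\ge(1-o(1))\|u^\star\|$.*

*(b) For every $u\in\mathcal U_k$, some network of width at most $(2d)^n$ satisfies*

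$$\mathcal L(\phi)\le C_{\theta,k}\,d^{\,k-(n+1)/\theta}=o(1).$$

The proofs for this section are in Appendix C.

**The Order Is the Exponent of the Dimension** The best attainable loss falls from a constant to $o(1)$ within a constant factor of the width $d^{\lfloor\theta k\rfloor}$. Part (a) concerns all parameter values. It is therefore a necessary condition for the convergence of gradient flow, Adam and second-order methods alike.

**Dependence on the Boundary Conditions** The exact exponent uses all the conditions in (1). An exponent linear in $k$ needs none of them.

**Theorem 3.3.** *Fix $\theta$, an even $k$ and $\eta\in(0,1)$. There is $c>0$ such that, for large $d$, every network of width $m\le d^{\theta k}$ with $\|\phi-u^\star\|\le(1-\eta)\|u^\star\|$ satisfies*

$$\|\mathcal D^{k/2}\phi\|^2\ge c\left(\frac{d^{(\theta-1/2)k}}{m}\right)^{1/\theta}.$$

*In particular, let $u=u^\star$, $\alpha\in[0,1]$ and $m=o(d^{(\theta-1/2)(k-2)})$. Then every network with $\mathcal L(\phi)\le\mathcal L(0)$ has relative error at least $1-o(1)$.*

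At these widths the loss prefers the zero function to every accurate network, so exact minimization returns a wrong solution.

**Dependence on the Loss Weights** One might lower some weights and give up the guarantee of Proposition 3.1. For Robin conditions, the resulting loss barely distinguishes accurate networks from useless ones.

**Corollary 3.4.** *Fix $\theta$, $k$ and $\eta\in(0,1)$, and let $\alpha=1$, $u=u^\star$ and $n=\lfloor\theta k\rfloor$. For large $d$, every network of width at most $d^n/(2n)!$ can be turned into one with relative error at least $1-\eta$ by adding at most $(2d+1)^{k/2}$ neurons, while no term of (3) grows by more than a factor $1+\eta$.*

The number of added neurons is at most a constant times the square root of the threshold. The conclusion applies to all choices of weights at once.

## 4 Width Reduction through Variable Splitting

### 4.1 Variable Splitting

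**Auxiliary Variables** We follow the notation of [22]. Take even integers $0=\xi_0<\dots<\xi_{L+1}=k$, and let $|\xi|=\max_\ell(\xi_{\ell+1}-\xi_\ell)$. For $0\le\ell\le L$, a scalar network $\phi_\ell$ represents $\mathcal D^{\xi_\ell/2}u$. We use powers of the Laplacian because the full derivative tensor of order $k-1$ already has $\binom{d+k-2}{k-1}$ components.

**The Split Loss** Put $\psi_j=\mathcal D^{\,j-\xi_\ell/2}\phi_\ell$ when $\xi_\ell\le2j<\xi_{\ell+1}$, and put $\psi_\kappa=f$. Define

$$\mathcal L_\xi=\sum_{j<\kappa}\Big(\|\mathcal D\psi_j-\psi_{j+1}\|^2+\|\mathcal B\psi_j-g_j\|_\partial^2\Big).\tag{4}$$

The interior terms vanish identically except at the end of each block. The loss contains derivatives of order at most $|\xi|$, and it equals (3) when $L=0$.

### 4.2 Analysis

Every splitting gives the same control of the error, so the losses can be compared directly.

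**Proposition 4.1** (General Case). *For all $j<\kappa$, we have $\|\psi_j-\mathcal D^ju\|^2\le4k\,\mathcal L_\xi$.*

**Theorem 4.2** (General Case). *Fix $\theta$ and an even $q\ge2$, and let $n=\lfloor\theta q\rfloor$. There are $d_0$ and $C$, depending only on $\theta$ and $q$, such that the following hold for all $d\ge d_0$, even $k\le d$, $\alpha\in[0,1]$ and partitions $\xi$.*

*(a) If $|\xi|\ge q$, there is $u\in\mathcal U_k$ for which $\mathcal L_\xi\ge1/(9k)$ whenever every $\phi_\ell$ has width at most $d^n/(2n)!$. For $L=0$, one can take $u=u^\star$.*

*(b) If $|\xi|\le q$, then for every $u\in\mathcal U_k$ there are networks $\phi_\ell$ of width at most $(2d)^n$ with*

$$\mathcal L_\xi\le Ck\,d^{\,q-(n+1)/\theta}.$$

**A Strict Hierarchy** For fixed $k$, the necessary and sufficient width is $\Theta(d^{\lfloor\theta|\xi|\rfloor})$. For example, take $1<\theta<5/4$. The biharmonic PINN then needs $\Theta(d^4)$ neurons, whereas its splitting into two second-order equations needs $\Theta(d^2)$.

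**Training** Part (b) is an existence statement with free profiles. At the price of a larger exponent, a standard activation and a first-order method suffice.

**Theorem 4.3.** *Fix $\theta$, an even $q\ge2$ and $\tau>0$. There is $C=C(\theta,q,\tau)$ such that, for all large $d$ and every unit vector $\omega$, one can construct at most $d^C$ hidden ReLU$^{q+1}$ neurons with the following property. Let $k\le d$, $\alpha\in[0,1]$ and $|\xi|\le q$, and let $u\in\mathcal U_k$ have direction $\omega$. Use these neurons in every $\phi_\ell$. Run stochastic gradient descent on the outer weights from zero, with a suitable constant step and one fresh interior point and one fresh boundary point per step. After at most $d^C$ steps, the averaged iterate satisfies $\mathbb E\,\mathcal L_\xi\le d^{-\tau}$.*

**Corollary 4.4.** *Let $k=k(d)\le d$ tend to infinity, and let $u=u^\star$. Every two-layer PINN with loss below $1/(9k)$ has width larger than each fixed power of $d$, once $d$ is large. The algorithm of Theorem 4.3 with $|\xi|=2$ reaches expected loss $d^{-\tau}$, for any fixed $\tau$, with polynomially many neurons, samples and steps.*

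*Proof.* Apply Theorem 4.2(a) with each fixed $q$, and Theorem 4.3 with $q=2$. ∎

*Remark* 4.5. By linearity, the construction in Theorem 4.2(b) extends to convex combinations of $N$ solutions with different directions, at $N$ times the width. It also extends to the first-order system with the additional unknowns $\nabla\mathcal D^ju$. Indeed, each component of the gradient of (2) is a network of the same width.

## 5 Conclusion

For polyharmonic problems on the ball with oscillatory single-neuron data, the differential order in the loss determines the exponent of the dimension in the width of a two-layer PINN. Splitting lowers this exponent, and second-order splitting makes it independent of the order of the PDE.

The results have several limits. They concern the expected loss, so they do not decide whether the empirical-loss bound of [22] is sharp. The frequency of the data grows with $d$. The matching upper bound uses neuron-dependent activations, and Theorem 4.3 trains only the outer layer and uses the direction of the data. The rank argument does not apply to deeper networks. The statements are asymptotic in $d$, and we report no experiments.

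## A Mathematical Notations

| Symbol | Description |
|---|---|
| $\langle\cdot,\cdot\rangle$ | inner product associated with $\Vert\cdot\Vert$ |
| $t,\ x'$ | $t=x_1$, $x'=(x_2,\dots,x_d)$ |
| $\rho$ | $x_1^2+\dots+x_d^2$ |
| $z,\ \zeta$ | $z=\sqrt d\,t$, $\zeta=d(1-\rho)$ |
| $\partial',\ \Delta'$ | gradient and Laplacian in $x'$ |
| $\mu,\ \delta$ | $\mu=\lambda^2/d$, $\delta=\lambda^2/d^2=d^{-1/(2\theta)}$ |

The derivative $\partial_1$ is taken at fixed $x'$, and $\partial_t$ at fixed $\rho$. The $C^q$ norm is the largest supremum of a partial derivative of order at most $q$. Constants $C$ and exponents $O(1)$ depend only on the parameters fixed in each statement or proof, and never on $d$. All limits are taken as $d\to\infty$.

## B Calculations

**Axially symmetric functions.** On functions of $(t,\rho)$, the chain rule gives

$$\partial_1=\partial_t+2t\partial_\rho,\qquad \Delta=\Delta_d:=\partial_t^2+4t\partial_t\partial_\rho+4\rho\partial_\rho^2+2d\,\partial_\rho.\tag{5}$$

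Differentiation therefore shifts the dimension, as in axially symmetric potential theory [25]:

$$\partial_t\Delta_d=\Delta_{d+2}\partial_t,\qquad \partial_\rho\Delta_d=\Delta_{d+2}\partial_\rho.\tag{6}$$

A smooth function $W$ on $\mathcal R=\{t^2\le\rho\le1\}$ defines a smooth function on the unit ball of every dimension $d'\ge d$. The maximum principle in that ball gives

$$|W|\le\sup_{\rho=1}|W|+\frac{1-\rho}{2d}\,\sup_{\mathcal R}|\Delta_{d'}W|.\tag{7}$$

**The hard solution.** For a uniform point of $\Omega$, every moment of $z$ and of $\zeta$ is bounded independently of $d$. The density of $\zeta$ is $\frac12(1-\zeta/d)^{d/2-1}\le\frac12$ on $[0,d]$. The density of $z$ converges pointwise, hence in $L^1$, to the standard Gaussian density. Since $\lambda/\sqrt d\to\infty$, it follows that $\|\cos\lambda t\|^2\to1/2$. By (7), $|u^\star|\le1$ and $|u^\star-\cos\lambda t|\le\delta\zeta/2$. Hence

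$$\|u^\star-\cos\lambda t\|\to0,\qquad\|u^\star\|^2\to\tfrac12.\tag{8}$$

**Test functions.** A *packet* is a sequence, indexed by $d$, of functions

$$\Theta=\operatorname{Re}\Big[e^{\mathrm i\lambda t}\sum_{a\le a_0}z^a\Psi_a(\zeta)\Big].$$

Here $a_0$ is fixed, and the $\Psi_a$ are smooth complex functions supported in a fixed compact subset of $(0,\infty)$. Each of their derivatives is bounded uniformly in $d$. A packet lies in $C_c^\infty(\Omega)$ and has bounded norm.

On the sum multiplying $e^{\mathrm i\lambda t}$, the derivatives act as

$$\partial_\rho=-d\,\partial_\zeta,\qquad\partial_t=\mathrm i\lambda+\sqrt d\,\partial_z,\qquad\partial_1=\mathrm i\lambda+\sqrt d\,(\partial_z-2z\partial_\zeta).$$

Since $\sqrt d\le\lambda\le d$, formula (5) shows that

$$d^{-1}\partial_\rho,\quad\lambda^{-1}\partial_1,\quad d^{-2}\Delta,\quad d^{-2}\Delta'\quad\text{map packets to packets.}\tag{9}$$

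For a fixed real $\Psi\in C_c^\infty((0,\infty))$, let $\chi=\cos(\lambda t)\Psi(\zeta)$. For each fixed $j$,

$$\|(-\lambda^{-2}\partial_1^2)^j\chi-\chi\|\le C\sqrt d/\lambda\to0.\tag{10}$$

Given $\varepsilon>0$, choose $0\le\Psi\le1$ equal to $1$ on a sufficiently large compact subinterval of $(0,\infty)$. The bounds on $\zeta$ and (8) then give

$$\|\chi-u^\star\|\le\varepsilon\quad\text{for large }d.\tag{11}$$

**Harmonic polynomials.** Let $D=d-1$. Give the homogeneous polynomials of each degree on $\mathbb R^D$ the Fischer inner product $(P,Q)\mapsto P(\partial)Q$. The monomials $y^\beta/\sqrt{\beta!}$ are orthonormal. Let $\mathcal Y_b$ be an orthonormal basis of the harmonic homogeneous polynomials of degree $b$. We use three classical facts ([2, Chapter 5] and [13]).

1. The polynomials $|y|^{2i}Y$, with $0\le i\le n$, $b=2n-2i$ and $Y\in\mathcal Y_b$, form an orthogonal basis in degree $2n$. Their squared norms are $\prod_{j=1}^i2j(D+2b+2j-2)\ge2^i\,i!\,D^i$.
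2. The elements of $\mathcal Y_b$ are orthogonal on the unit sphere, with mean square $\prod_{j<b}(D+2j)^{-1}\le D^{-b}$.
3. For $Y\in\mathcal Y_b$ and smooth $h$, we have $Y(\partial)\,h(|y|^2)=2^bY(y)\,h^{(b)}(|y|^2)$.

For a packet $\Theta$, the third fact gives $Y(\partial')\Theta=2^bY(x')\partial_\rho^b\Theta$. By the second fact and (9), these functions are orthogonal in $L^2(\Omega)$ and have squared norm at most $CD^{-b}d^{2b}$. Bessel's inequality yields

$$\sum_{Y\in\mathcal Y_b}\langle F,Y(\partial')\Theta\rangle^2\le C\,d^b\,\|F\|^2\qquad(F\in L^2(\Omega)).\tag{12}$$

## C Proofs

We first prove stability. We then prove the rank inequality and the lower bounds, and finally construct the networks for the upper bounds.

### C.1 Proofs of Propositions 4.1 and 3.1

Let $e\in C^2(\overline\Omega)$, and expand $\mathcal Be=\sum_bZ_b$ in spherical harmonics. Extend each $Z_b$ homogeneously and set $e^1=\sum_bZ_b/(1+\alpha b)$. This is a harmonic function in $H^2(\Omega)$ with $\mathcal Be^1=\mathcal Be$ and $\|e^1\|\le\|\mathcal Be\|_\partial$.

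The difference $v=e-e^1$ satisfies $\mathcal Bv=0$. Using $\alpha\le1$, and unnormalized measures in this display, we obtain

$$-\int_\Omega v\Delta v\ \ge\int_\Omega|\nabla v|^2+\int_{\partial\Omega}v^2=\int_\Omega|\nabla v+xv|^2+\int_\Omega(d-|x|^2)v^2\ \ge(d-1)\int_\Omega v^2 .$$

Consequently,

$$\|e\|\le\frac d{d-1}\|\mathcal De\|+\|\mathcal Be\|_\partial .$$

Apply this to $e_j=\psi_j-\mathcal D^ju$. We have $e_\kappa=0$ and $\mathcal De_j=e_{j+1}+(\mathcal D\psi_j-\psi_{j+1})$. Also $(1-1/d)^\kappa\ge1-\kappa/d\ge1/2$. Thus $\|e_j\|$ is at most twice the sum of the $k$ residual norms in (4). The Cauchy–Schwarz inequality proves Proposition 4.1 and the first part of Proposition 3.1.

Now let $\alpha=1$. Define $\pi_0=1$, and define $\pi_{j+1}$ by $\mathcal D\pi_{j+1}=\pi_j$ and $\mathcal B\pi_{j+1}=0$. Then $\pi_j$ is a polynomial of degree $j$ in $|x|^2$. If $\pi_j\ge1$, then in the radial variable

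$$-\pi_{j+1}'(r)=d\,r^{1-d}\int_0^r\pi_j(y)\,y^{d-1}\,dy\ge r,\qquad\pi_{j+1}(1)=-\pi_{j+1}'(1)\ge1 .$$

By induction, $\pi_j\ge1$ on $\Omega$ for all $j$.

Number the boundary residuals in (3) by $j<\kappa$, and the interior residual by $j=\kappa$. Adding $\pi_j$ to $\phi$ adds the constant $1$ to residual $j$ and leaves the others unchanged. Taking $\phi=u+\pi_j$ gives $1\le K\nu_j$. ∎

### C.2 The Rank Inequality

**Lemma C.1.** *Let $F$ be a network of width $m$ with continuous profiles, let $\Theta\in C_c^\infty(\Omega)$, and let $n\ge0$. For $0\le i\le n$, put*

$$X_i^2=\sum_{Y\in\mathcal Y_{2n-2i}}\langle F,\Delta'^{\,i}Y(\partial')\Theta\rangle^2 .$$

*Then*

$$\langle F,\Delta'^{\,n}\Theta\rangle^2=X_n^2\le m\,(2n)!\sum_{i=0}^n\frac{X_i^2}{2^i\,i!\,(d-1)^i}.\tag{13}$$

*Proof.* Define the symmetric matrix $M_{I,I'}=\langle F,\partial_I\partial_{I'}\Theta\rangle$, where $I,I'\in\{2,\dots,d\}^n$. For one smooth neuron $\sigma(w\cdot x)$, integration by parts gives

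$$M=\langle\sigma^{(2n)}(w\cdot x),\Theta\rangle\;(w')^{\otimes n}\big((w')^{\otimes n}\big)^{\top}.$$

This matrix has rank at most one. The same holds for continuous $\sigma$ by locally uniform approximation. Hence $\operatorname{rank}M\le m$, and the Cauchy–Schwarz inequality for the eigenvalues gives

$$(\operatorname{tr}M)^2\le m\sum_{I,I'}M_{I,I'}^2 .$$

The trace equals $\langle F,\Delta'^{\,n}\Theta\rangle$. Moreover,

$$\sum_{I,I'}M_{I,I'}^2=(2n)!\sum_{|\beta|=2n}\frac{\langle F,\partial'^\beta\Theta\rangle^2}{\beta!}.$$

The last sum is the squared norm of the functional $P\mapsto\langle F,P(\partial')\Theta\rangle$ for the Fischer product. Computing this norm in the basis $|y|^{2i}Y$ proves (13). ∎

**Lemma C.2.** *Fix an integer $s\ge1$ and $K>0$, and let $n=\lfloor2\theta s\rfloor$. Uniformly over networks $F$ of width $m\le d^n/(2n)!$ with $\|\mathcal D^aF\|\le K$ for $0\le a\le s$,*

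$$\langle F,u^\star\rangle=o(1),\qquad\text{and hence}\qquad\|F-u^\star\|^2\ge\|u^\star\|^2-o(1).$$

*Proof.* By (11), it suffices to show that $\langle F,\chi\rangle=o(1)$ for each fixed $\Psi$. Put

$$a'=\min(a,s),\qquad\varepsilon_a=\delta^{-a}d^{-a'}=d^{\,a/(2\theta)-a'} .$$

Then $\varepsilon_0=1$. For $1\le a\le n$ we have $\varepsilon_a\to0$, because $\theta>1$ and $n<2\theta s$.

Take $\Theta=\chi$ in Lemma C.1, and expand

$$\Delta'^{\,i}=\sum_{a=0}^i\binom ia\Delta^a(-\partial_1^2)^{i-a}.$$

In the term of index $a$, move $\Delta^{a'}$ onto $F$, and note that $\|\Delta^{a'}F\|\le Kd^{a'}$. By (9), the function $\Delta^{a-a'}\partial_1^{2(i-a)}\chi$ is $d^{2(a-a')}\lambda^{2(i-a)}$ times a packet. Therefore (12) gives

$$\Big(\sum_{Y\in\mathcal Y_{2n-2i}}\big\langle F,\Delta^a\partial_1^{2(i-a)}Y(\partial')\chi\big\rangle^2\Big)^{1/2}\le C\,d^{2a-a'}\lambda^{2(i-a)}d^{n-i}=C\varepsilon_a\lambda^{2i}d^{n-i}.\tag{14}$$

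Summing over $a$ yields $X_i\le C\lambda^{2i}d^{n-i}$. Since $d^3/\lambda^4=d^{1/\theta-1}\to0$,

$$\sum_{i<n}\frac{X_i^2}{(d-1)^i}\le C\,\frac{\lambda^{4n}}{d^n}\sum_{i<n}\Big(\frac{d^3}{\lambda^4}\Big)^{n-i}=o\Big(\frac{\lambda^{4n}}{d^n}\Big).$$

We have $n\ge2$ and $m\,(2n)!\le d^n$. Hence the coefficient of $X_n^2$ on the right of (13) is at most $1/2$ for large $d$. Absorbing this term gives $X_n=o(\lambda^{2n})$.

On the other hand, take $i=n$ in the expansion. By (14), the terms with $a\ge1$ are $o(\lambda^{2n})$. By (10), the term with $a=0$ gives

$$\langle F,\Delta'^{\,n}\chi\rangle=\lambda^{2n}\big(\langle F,\chi\rangle+o(1)\big).$$

The left side has absolute value $X_n$, so $\langle F,\chi\rangle=o(1)$. ∎

### C.3 Proofs of the Lower Bounds

*Proof of Theorem 4.2(a).* Choose $\ell$ with $\xi_{\ell+1}-\xi_\ell\ge q$, and put $j=\xi_\ell/2$. Take $\omega=e_1$ and $\gamma_j=\cos(\lambda\,\cdot)$, and let all other $\gamma_i$ vanish. Then $\mathcal D^ju=u^\star$, and $\mathcal D^iu=0$ for $i>j$.

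Suppose that $\mathcal L_\xi<1/(9k)$. Proposition 4.1 gives $\|\psi_i-\mathcal D^iu\|\le2/3$ for every $i$. For $1\le a\le q/2$, we have $\mathcal D^a\phi_\ell=\mathcal D\psi_{j+a-1}$, whose norm is at most $\|\psi_{j+a}\|+\mathcal L_\xi^{1/2}\le1$. Also $\|\phi_\ell\|\le2$.

Lemma C.2 with $s=q/2$ and $K=2$, together with (8), gives $\|\phi_\ell-u^\star\|^2\ge1/2-o(1)$. This contradicts $\|\phi_\ell-u^\star\|^2\le4/9$ once $d\ge d_0(\theta,q)$. ∎

*Proof of Theorem 3.2(a).* The first claim is the case $L=0$, $q=k$ of Theorem 4.2(a). If $\mathcal L(\phi)\le K$, then $\|\mathcal D^\kappa\phi\|\le\sqrt K$. Proposition 4.1 also gives $\|\mathcal D^a\phi\|\le1+2\sqrt{kK}$ for $a<\kappa$. Lemma C.2 proves the second claim. ∎

*Proof of Theorem 3.3.* Let $F$ be a network of width $m$, let $\Theta$ be a packet, and apply Lemma C.1 with a fixed $n=j$. By (9) and (12), $X_i\le Cd^{\,j+i}\|F\|$. Hence $|\langle F,\Delta'^{\,j}\Theta\rangle|\le C\sqrt m\,d^{3j/2}\|F\|$. By (9) alone, this quantity is also at most $Cd^{2j}\|F\|$. Writing $S=\lambda^{-2}\Delta'$, we obtain

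$$|\langle F,S^j\Theta\rangle|\le C\|F\|\,d^{\,j/(2\theta)}\min\{1,(m/d^j)^{1/2}\}\le C\|F\|\,m^{1/(2\theta)}.\tag{15}$$

Fix an integer $J>\theta^2k/(\theta-1)$. Since $m\le d^{\theta k}$, the middle expression in (15) is $o(\|F\|)$ for every fixed $j\ge J$.

Put $A=-\lambda^{-2}\partial_1^2$. Then $A$ and $S$ commute, and $A-S=\mathcal D/\mu$. The polynomials $(1-y)^\kappa$ and $y^J$ are coprime. Homogenizing their Bézout identity gives constants $p_j,p_j'$, independent of $d$, with

$$A^{J+\kappa-1}=\mu^{-\kappa}\mathcal D^\kappa\sum_{j<J}p_jS^jA^{J-1-j}+\sum_{j<\kappa}p_j'S^{J+j}A^{\kappa-1-j}.\tag{16}$$

The accuracy assumption implies $\|\phi\|\le2$ and $\langle\phi,u^\star\rangle\ge\eta\|u^\star\|^2$. By (8) and (11), we can fix $\Psi$ so that $\langle\phi,\chi\rangle\ge\eta/4$ for large $d$.

Apply (16) to $\chi$ and pair the result with $\phi$. Every $A^i\chi$ is a packet, and $\mathcal D^\kappa\phi$ is a network of width $m$. Thus (10) and (15) give

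$$\eta/4-o(1)\le C\mu^{-\kappa}m^{1/(2\theta)}\|\mathcal D^\kappa\phi\|+o(1).$$

Since $\mu^k=(d^{(\theta-1/2)k})^{1/\theta}$, this proves the inequality.

For the last claim, note that $\partial_{\mathbf n}=t\partial_t+2\partial_\rho$ on the sphere and $\|t\|_\partial=d^{-1/2}$. Lemma C.3 below gives $\mathcal L(0)=\|\mathcal Bu^\star\|_\partial^2\le C\mu^2$. If $m=o(d^{(\theta-1/2)(k-2)})$, then $\mu^2=o(\mu^km^{-1/\theta})$. Hence, for every fixed $\eta$ and large $d$, each network with relative error at most $1-\eta$ has $\mathcal L(\phi)>\mathcal L(0)$. ∎

*Proof of Corollary 3.4.* Fix $K$ with $(1+1/K)^2\le1+\eta$. If all residual norms of $\phi$ are at most $K$, Theorem 3.2(a) shows that $\phi$ itself has the required error.

Otherwise, some residual $j$ has norm greater than $K$. Adding $\pm\pi_j$ increases its squared norm by a factor of at most $1+\eta$ and changes no other residual. For one of the two signs,

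$$\|\phi\pm\pi_j-u^\star\|\ge\|\pi_j\|\ge1\ge\|u^\star\|.$$

It remains to count neurons. The polynomial $\pi_j$ is a combination of monomials $x^{2\beta}$ with $|\beta|\le\kappa$. Each is a multiple of the central difference of order $2\beta$, with unit step, of $y\mapsto(y\cdot x)^{2|\beta|}$ at $y=0$. Only directions $y\in\mathbb Z^d$ with $|y|_1\le\kappa$ occur, and there are at most $(2d+1)^\kappa$ of them. ∎

### C.4 Proofs of the Upper Bounds

Let $u\in\mathcal U_k$, and rotate so that $\omega=e_1$. By uniqueness, $\mathcal D^ju$ depends only on $t$ and $|x'|$. A smooth function that is even in one variable is a smooth function of the square of that variable [26]. Hence $\mathcal D^ju=U_j(t,\rho)$, with $U_j$ smooth on $\mathcal R$. No constant in this subsection depends on $k$ or $u$.

**Lemma C.3.** *For all $a,i\ge0$ and $j\le\kappa$, we have $|\partial_t^a\partial_\rho^iU_j|\le2\lambda^a(1+\mu)^i$ on $\mathcal R$.*

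*Proof.* Put $W_j=\partial_t^a\partial_\rho^iU_j$ and $M_{a,i}=\max_j\sup_{\mathcal R}|W_j|$. By (6),

$$-\Delta_{d+2a+2i}W_j=d\,W_{j+1}\qquad(j<\kappa).$$

The function $W_\kappa$ does not depend on $\rho$. Thus (7) gives $M_{a,i}\le\max_j\sup_{\rho=1}|W_j|+M_{a,i}/2$, that is,

$$M_{a,i}\le2\max_j\sup_{\rho=1}|W_j|.\tag{17}$$

In particular, $M_{a,0}\le2\lambda^a$.

Next, apply (7) to $W_j(t,\rho)-W_j(t,1)$, which vanishes on the sphere. This gives

$$|W_j(t,\rho)-W_j(t,1)|\le\frac{1-\rho}{2d}\,(d\,M_{a,i}+M_{a+2,i}).$$

Divide by $1-\rho$ and let $\rho\to1$. We obtain a bound on $\partial_\rho W_j(t,1)$ for $|t|<1$, and by continuity for $|t|\le1$. Then (17) yields $M_{a,i+1}\le M_{a,i}+M_{a+2,i}/d$. The lemma follows by induction on $i$. ∎

**Lemma C.4.** *Fix an even $q$ and an integer $J\ge q$. Let $P_j$ be the Taylor polynomial of $U_j$ in $\rho$ at $\rho=1$, of degree $J$. If $|\xi|\le q$, then the functions $\phi_\ell=P_{\xi_\ell/2}$ satisfy*

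$$\mathcal L_\xi\le Ck\,d^{\,q-(J+1)/\theta}.$$

*Proof.* The error $E_j=U_j-P_j$ vanishes on the sphere together with its derivatives of order at most $J$. Hence all boundary residuals are zero.

For $a,i\le q$, Taylor's theorem and Lemma C.3, with $\lambda\le d$ and $1+\mu\le2\delta d$, give

$$|\partial_t^a\partial_\rho^iE_j|\le C\,d^a(\delta d)^{J+1}(1-\rho)^{J+1-i}=C\,d^{a+i}\,\delta^{J+1}\,\zeta^{J+1-i}.$$

For $s\le q/2$, formula (5) shows that $(d^{-2}\Delta)^s$ is a combination of the operators $d^{-a-i}\partial_t^a\partial_\rho^i$, $a+i\le2s$, with bounded coefficients. The moments of $\zeta$ are bounded, so $\|\mathcal D^sE_j\|\le Cd^s\delta^{J+1}$.

Each nonzero interior residual has the form $E_{j+s}-\mathcal D^sE_j$ with $s\le q/2$, where $E_\kappa=0$. There are at most $k/2$ of them, and $\delta^2=d^{-1/\theta}$. ∎

We now turn $P_j$ into a network by taking finite differences in the inner weights, a standard device [19].

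**Lemma C.5.** *Fix $q$, $J$ and $R>0$. There is $h=d^{-O(1)}\le1$, independent of $u$, such that every $P_j$ is within $d^{-R}$ in $C^q(\overline\Omega)$ of a network*

$$\sum_{v\in\mathbb Z^{d-1},\ |v|_1\le J}G_v(x_1+h\,v\cdot x').\tag{18}$$

*Its width is at most $(2d)^J$. Each $G_v$ is supported in $[-2,2]$ and has $C^{q+2}$ norm at most $d^{O(1)}$.*

*Proof.* Expanding $1-\rho=(1-t^2)-|x'|^2$ gives

$$P_j=\sum_{|\beta|\le J}x'^{\,2\beta}H_\beta(t),$$

with at most $d^J$ terms. By Lemma C.3, the derivatives of $H_\beta$ up to any fixed order are at most $d^{O(1)}$ on $[-1,1]$.

Let $K_\beta$ be the $2|\beta|$-fold integral of $H_\beta$ from $0$. Continue it beyond $\pm1$ by its Taylor polynomials of degree $2J+q+2$. Then multiply by a smooth cutoff that equals $1$ on $[-1,1]$ and is supported in $[-2,2]$. The resulting function has $C^{2J+q+2}$ norm at most $d^{O(1)}$, and on $\overline\Omega$

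$$x'^{\,2\beta}H_\beta(x_1)=\partial_y^{2\beta}K_\beta(x_1+y\cdot x')\big|_{y=0}.$$

Replace each $\partial_{y_i}^2$ by the central second difference quotient with step $h$. The result is an average of $\partial_y^{2\beta}K_\beta(x_1+y\cdot x')$ over $|y_i|\le\beta_ih$. It therefore differs from $x'^{\,2\beta}H_\beta$ by at most $h\,d^{O(1)}$ in $C^q(\overline\Omega)$. It is also a combination of the functions $K_\beta(x_1+hv\cdot x')$, $|v_i|\le\beta_i$, with coefficients at most $(2/h)^{2J}$ in absolute value.

Take $h$ to be a sufficiently small inverse power of $d$, and collect the terms with the same $v$. There are at most $(2d-1)^J$ vectors $v$. ∎

*Proof of Theorems 4.2(b) and 3.2(b).* Up to sign, $\mathcal D^a$ is an average of partial derivatives of order $2a$. The normal derivative costs at most a further factor $\sqrt d$. Since $k\le d$, changing every $\phi_\ell$ by $d^{-R}$ in $C^q$ changes $\mathcal L_\xi^{1/2}$ by at most $Cd^{1-R}$.

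Apply Lemmas C.4 and C.5 with $J=n\ge q$ and $R$ large. This proves Theorem 4.2(b). Theorem 3.2(b) is the case $L=0$, $q=k$. ∎

### C.5 Proof of Theorem 4.3

Since $k\le d$, we can fix $J$ and $R$ so that the networks (18) have loss $o(d^{-\tau})$. Put $p=q+1$. Taylor's formula gives

$$G_v(y)=\frac1{p!}\int_{-2}^2G_v^{(p+1)}(b)\,(y-b)_+^p\,db .$$

The $y$-derivatives of $(y-b)_+^p$ of order at most $q$ are Lipschitz in $b$ on bounded sets. Rounding $b$ in this factor to a grid of spacing $h'$ therefore changes (18) by at most $h'd^{O(1)}$ in $C^q(\overline\Omega)$.

Take $h'$ to be a sufficiently small inverse power of $d$. We obtain $d^{O(1)}$ neurons

$$(x_1+h\,v\cdot x'-b)_+^p,\qquad|v|_1\le J,\quad b\in h'\mathbb Z\cap[-2,2],$$

which depend on $u$ only through the rotation taking $\omega$ to $e_1$. We also obtain a vector $c^\star$ of outer weights, for all the $\phi_\ell$ together, with

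$$\mathcal L_\xi(c^\star)\le d^{-\tau}/4,\qquad|c^\star|\le d^{O(1)}.$$

The rest is the standard argument for smooth nonnegative convex losses [23]. At step $i$, evaluate the integrands of (4) at the two fresh points. This gives a sample loss $Q_i(c)=|A_ic-y_i|^2$ with mean $\mathcal L_\xi(c)$. There is a deterministic $\Lambda=d^{O(1)}$ with $\|A_i\|_{\mathrm{op}}^2\le\Lambda$, so $|\nabla Q_i|^2\le4\Lambda Q_i$.

Set $c_0=0$ and $c_{i+1}=c_i-\nabla Q_i(c_i)/(4\Lambda)$. By convexity,

$$|c_{i+1}-c^\star|^2\le|c_i-c^\star|^2-\frac{Q_i(c_i)-2Q_i(c^\star)}{4\Lambda}.$$

Take expectations, sum over $0\le i<T$, and apply Jensen's inequality to $\bar c=T^{-1}\sum_{i<T}c_i$. This gives

$$\mathbb E\,\mathcal L_\xi(\bar c)\le2\mathcal L_\xi(c^\star)+\frac{4\Lambda|c^\star|^2}{T}.$$

The right side is at most $d^{-\tau}$ for some $T=d^{O(1)}$, with an exponent depending only on $\theta$, $q$ and $\tau$. ∎
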